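# How Much Compression Can SR1 Tolerate? A 1/d Threshold for Hessian Learning in FLECS

Claude

*Autonomous unpublished manuscript*

## Abstract

The FLECS framework (Agafonov et al., *FLECS: A Federated Learning Second-Order Framework via Compression and Sketching*) builds Hessian approximations by an SR1 update with a compressed numerator and an exact denominator. We ask how accurate the compressor must be for this update to learn the Hessian. For the rank-one update with Gaussian sketches in dimension $d$, the answer is a threshold of order $1/d$ in the relative mean squared error $\omega$. If $\omega\le c/d$, the approximations converge linearly for every compressor and every symmetric initialization. If $\omega\ge C/d$ and $d$ is large, subtractive dithering makes them diverge exponentially, almost surely, from every inexact initialization. For this quantizer the transition is at $\frac12\log_2d+O(1)$ bits per coordinate. Below the threshold, we determine the convergence exponent up to a constant factor and prove local superlinear convergence of the iterates.

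## 1 Introduction

This paper studies Hessian learning for the Federated Learning problem
$$\min_{w\in\mathbb R^d}\Big\{F(w):=\tfrac1n\textstyle\sum_{i=1}^nf_i(w)\Big\},$$
where only worker $i$ has access to $f_i$, and no worker can store a $d\times d$ matrix.

In FLECS [1], the server keeps an approximation of each local Hessian. Let $R$ be the local Hessian minus its approximation. Given a random direction $s$, the worker uploads a compressed vector $\mathcal C(Rs)$ and a scalar that determines $s^TRs$. The SR1 update then replaces $R$ by
$$R^+=R-\frac{\mathcal C(Rs)\,\mathcal C(Rs)^T}{s^TRs}.\tag{1}$$

Without compression, (1) reaches zero within $d$ steps. With compression, the residual can become indefinite, and the errors are divided by numbers arbitrarily close to zero. The global theorems of [1] hold whatever the approximations are, and its local theorem assumes that they stay accurate. This leaves a basic question: *for which compression levels does (1) learn the Hessian?*

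### 1.1 Contributions

Let $\mathbb E\|\mathcal C(y)-y\|^2\le\omega\|y\|^2$.

- **Learning below the threshold.** If $\omega d$ is below an absolute constant, the residual after $t$ steps decays at least like $(\omega d)^{ct/d}$. The compressor may be biased or adversarial, and the residual may be indefinite. No step is skipped or damped.
- **Divergence above the threshold.** If $\omega\le1$ and $\omega d$ exceeds an absolute constant, dithering makes every nonzero residual grow at least like $e^{c\omega t}$. The same argument shows that the exponent below the threshold is optimal up to a constant factor.
- **Superlinear convergence.** Below the threshold, the iterates converge superlinearly under a closeness condition on the initialization alone.
- **Larger sketches.** The results cover any sketch size when the columns are processed in turn, with no extra communication. For the block formula, no uniform one-step bound exists at any $\omega>0$.

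**Table 1.** Guarantees for SR1 updates with random directions and sketch size $m$.

| | FLECS [1] | Random SR1, SR-$k$ [9, 10] | This paper |
|---|---|---|---|
| compressed products | ✓ | ✗ | ✓ |
| indefinite residuals | ✓ | ✗ | ✓ |
| no correction step | ✓ | ✗ | ✓ |
| accuracy of the approximations | assumed | proved | proved |
| local rate after $k$ rounds | linear | $(1-m/d)^{k(k-1)/2}$ | $(\omega d)^{cmk^2/d}$ |
| necessary precision identified | ✗ | ✗ | ✓ |

**Organization.** Section 2 reviews earlier work, Section 3 describes the method, and Section 4 states the results. Section 5 lists what remains open. Proofs are in Appendix A, and the quantizer is described in Appendix B.

## 2 Related Work

FedNL [3] learns Hessians from compressed differences. Its update is linear in the message and tolerates large variance after damping, but the workers must store full matrices. FLECS [1] and FLECS-CGD [2] remove this storage by sketching. They do not prove that their approximations converge. Other methods quantize Hessians [4] or their eigenvectors [5]. C2EDEN [6] assembles a delayed Hessian from uncompressed columns, and with this exact information it has a faster local rate than ours. Our threshold is a property of update (1), and is not a communication lower bound for other methods.

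Conn, Gould and Toint [7] proved convergence of SR1 matrices under uniform linear independence of the steps and a lower bound on the denominators. Their estimate of error propagation is exponential in the length of a spanning window of steps, and hence in $d$. Explicit rates for greedy and random updates were obtained in [8, 9] and extended to blocks in [10]. These analyses require exact products and a semidefinite residual, which they maintain by a correction step. They measure progress by a trace, which does not control an indefinite residual. To our knowledge, neither side of the threshold was known.

Several ideas in the proofs come from elsewhere. Resolvent traces serve as potentials for rank-one updates in [11]. Taking the real part of a fractional power is the classical device behind Kolmogorov's inequality for conjugate functions [12]. Our potentials were suggested by the transport equations for repeated differentiation and random minors [13, 14, 15], and by convex entropies for conservation laws. We use no theorem from [11–15], and all our estimates hold in finite dimension.

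## 3 FLECS with Column-wise Updates

### 3.1 Initialization

Choose $w_0$, symmetric matrices $B_0^i$, a sketch size $m\le d$, a step-size $\alpha>0$, and truncation levels $0<\underline\lambda\le\overline\lambda$. Each round uses a fresh shared sketch $S_k=[s_1,\dots,s_m]$ with independent standard Gaussian entries. We use the pseudoinverse convention $1/0=0$.

### 3.2 Worker Step

Worker $i$ receives $w_k$ and $B_k^iS_k$. For $j=1,\dots,m$ it computes
$$y_j=\big(\nabla^2f_i(w_k)-B_k^i\big)s_j-\sum_{l<j}\frac{\tilde y_l^Ts_j}{D_l}\tilde y_l,\qquad D_j=s_j^Ty_j,\qquad\tilde y_j=\mathcal C(y_j).$$
It uploads its gradient and the pairs $(\tilde y_j,D_j)$.

### 3.3 Hessian Approximation Update

The server sets
$$B_{k+1}^i=B_k^i+\textstyle\sum_{j=1}^m\tilde y_j\tilde y_j^T/D_j.$$
Thus one round applies $m$ steps of (1) to $\nabla^2f_i(w_k)-B_k^i$. For $m=1$, this is exactly the L-SR1 update [1, eq. (6)], before truncation of the reciprocal denominator. For $m\ge2$, [1] uses a block formula, which is discussed in Proposition 1.

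### 3.4 Iterate Update

Let $[B]$ be obtained from $B$ by replacing each eigenvalue $\lambda$ with $\min\{\max\{|\lambda|,\underline\lambda\},\overline\lambda\}$. As in [1],
$$w_{k+1}=w_k-\alpha[B_{k+1}]^{-1}\nabla F(w_k),\qquad B_{k+1}=\tfrac1n\textstyle\sum_iB_{k+1}^i.$$

**Complexity.** Per round, a worker needs $m$ Hessian-vector products, $O(m^2d)$ further operations and $O(md)$ memory. It sends $m$ scalars in place of the $m\times m$ matrix in [1].

## 4 Convergence Theory

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The letters $c,C$ denote positive absolute constants that may change from line to line.

First consider a fixed Hessian, and let $R_0,R_1,\dots$ be generated by (1) from a symmetric $R_0$.

**Assumption 1.** Conditionally on the past and on the current direction, $\mathbb E\|\mathcal C(y)-y\|^2\le\omega\|y\|^2$, where $\omega>0$. Each direction is independent of all earlier directions and compressor outputs.

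The following potential takes the place of the trace.

**Lemma 1.** *There are absolute constants $p_0,\varepsilon_0,c_0\in(0,1)$ with the following property. For each $d$ and $0<p\le p_0$, there is a function $\Psi$ on symmetric $d\times d$ matrices such that $\Psi(0)=0$ and*
$$\Psi(R)\ge\tfrac12\|R\|_F^p,\qquad|\Psi(R)-\Psi(R')|\le3d\|R-R'\|_*^p.$$
*If Assumption 1 holds and $(\omega d)^p\le\varepsilon_0$, then $\mathbb E\Psi(R^+)\le e^{-c_0/d}\Psi(R)$.*

**Theorem 1 (learning).** *Let Assumption 1 hold. If $0<p\le p_0$ and $(\omega d)^p\le\varepsilon_0$, then*
$$\mathbb E\|R_t\|_F^p\le6d\,e^{-c_0t/d}\|R_0\|_*^p\qquad\text{for all }t\ge0.$$
*If $\omega d\le c_1:=\varepsilon_0^{1/p_0}$, then almost surely*
$$\limsup_{t\to\infty}\tfrac1t\log\|R_t\|_F\le-\tfrac cd\log\tfrac1{\omega d}.$$

For the converse we use an unbiased compressor that satisfies Assumption 1 with equality.

**Assumption 2.** $\mathcal C(y)=y+\sqrt{\omega/d}\,\|y\|\,\xi$, where $\xi$ is drawn independently at each call. Its coordinates are i.i.d., either uniform on $[-\sqrt3,\sqrt3]$ or standard Gaussian.

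The uniform case is exactly subtractive dithering (Appendix B).

Informally, the threshold arises as follows. If $1/u$ is a median singular value of $R$, one step multiplies $|\det(I+\mathrm iuR)|$ by roughly
$$\frac{d/u+u\omega\|R\|_F^2}{|s^TRs|}.$$
The minimum of the numerator over $u$ is $2\sqrt{\omega d}\,\|R\|_F$. The denominator is of order $\|R\|_F$, unless $R$ has a large trace. The next lemma shows that a large trace cannot persist, whatever the noise level.

**Lemma 2.** *Let Assumption 2 hold and $d\ge4$. Put $\rho(R)=|\operatorname{tr}R|/(\sqrt{1+\omega}\,\|R\|_F)$. There is a function $A$ with $0\le A\le\frac\pi2d\log d$ such that, for every invertible symmetric $R$,*
$$\mathbb EA(R^+)\le A(R)-\tfrac1{10}\log^+\rho(R)+C.$$

**Theorem 2 (divergence).** *Let Assumption 2 hold, $d\ge4$, $R_0\ne0$ and $\bar\omega=\omega/(1+\omega)$. There is an absolute constant $c_2\in(0,1)$ such that, for every $h\in[2,d/2]$, almost surely*
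$$\liminf_{t\to\infty}\tfrac1t\log\|R_t\|_F\ge\frac{\log(c_2\bar\omega h)}{2h}.$$
*In particular, if $\bar\omega d\ge2e/c_2$, the left side is at least $c_2\bar\omega/(2e)>0$. If $\omega d\le c_1$, it is at least $-\frac Cd\log\frac1{\omega d}$.*

The last statement matches Theorem 1. Above the threshold, even a tiny positive definite residual grows without bound. For this update and compressor, the accuracy hypothesis of [1, Theorem 2] therefore fails almost surely on quadratic problems, unless the initial approximations are exact.

We now let the Hessians move with the iterates.

**Assumption 3.** Each $\nabla^2f_i$ is $M$-Lipschitz in the spectral norm. Moreover, $\mu I\preceq\nabla^2F\preceq LI$, where $\underline\lambda\le\mu\le L\le\overline\lambda$. The minimizer of $F$ is denoted by $w^*$.

**Theorem 3.** *Let Assumptions 1 and 3 hold, with $0<p\le p_0$ and $(\omega d)^p\le\varepsilon_0$.*

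*(a) If $\alpha\le\underline\lambda^2/(\overline\lambda L)$, then from any initialization $w_k\to w^*$ and $B_k^i\to\nabla^2f_i(w^*)$, almost surely and at a linear rate.*

*(b) Let $\alpha=1$, $\delta\in(0,1)$ and $r=e^{-c_0m/(pd)}$. Suppose that, for a sufficiently small absolute constant $c_3$,*
$$\Delta:=M\|w_0-w^*\|+\max_i\|B_0^i-\nabla^2f_i(w_0)\|\le\frac\mu d\Big(\frac{c_3p\delta}{nd}\Big)^{1/p}.$$
*Then, with probability at least $1-\delta$, for all $k\ge0$,*
$$\max_i\|B_{k+1}^i-\nabla^2f_i(w_k)\|_F\le\tfrac\mu8r^{k+1},\qquad\|w_{k+1}-w^*\|\le\tfrac12r^{k+1}\|w_k-w^*\|.$$

The choice $p=p_0$ gives a neighborhood of polynomial size. The smallest admissible $p$ gives the rate $r=(\omega d)^{cm/d}$ in a smaller neighborhood.

Finally, Lemma 1 has no analogue for the block formula. This is our reason for processing the columns in turn.

**Proposition 1.** *Let $2\le m\le d$ and $R=vv^T+\epsilon I$ with $\|v\|=1$. Let $\widetilde Y$ be obtained by compressing each column of $RS$ as in Assumption 2, with any $\omega>0$. For almost every sketch $S$ and noise,*
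$$\|R-\widetilde Y(S^TRS)^{-1}\widetilde Y^T\|\to\infty\qquad\text{as }\epsilon\downarrow0.$$

## 5 Conclusion

The compressed SR1 update tolerates a relative mean squared error of order $1/d$, and in general no more. Below this level it learns the Hessian from any initialization, without safeguards. With subtractive dithering, any fixed number of bits per coordinate fails in sufficiently high dimension.

We have located the threshold only up to absolute constants, which we did not optimize. Theorem 2 does not cover Top-$K$ or the non-subtractive dithering used in the experiments of [1]. Proposition 1 concerns one step, so the long-run behavior of the block formula remains open. So does the effect of truncating the denominators.

## A Proofs

### A.1 Preliminaries

For one step of (1), write $y=Rs$, $D=s^TRs$ and $\tilde y=\mathcal C(y)=y+e$. The state $R=0$ is absorbing, and $D\ne0$ almost surely if $R\ne0$.

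**Quadratic forms.** Let $g$ have independent coordinates, each standard Gaussian or uniform on $[-\sqrt3,\sqrt3]$. The Hanson–Wright inequality [16] gives, for every complex matrix $X$ and $q\ge1$,
$$\big(\mathbb E|g^TXg-\operatorname{tr}X|^q\big)^{1/q}\le C_q\|X\|_F.\tag{2}$$
Taking $g=(s,\xi)$ covers bilinear forms $\xi^TXs$.

For a nonzero real quadratic polynomial $P$ in a Gaussian vector, the Carbery–Wright inequality [17] states that $\mathbb P(|P|\le\epsilon(\mathbb EP^2)^{1/2})\le C\sqrt\epsilon$. Hence, for real symmetric $X\ne0$,
$$\mathbb E|s^TXs|^{-1/3}\le C\big(|\operatorname{tr}X|+\|X\|_F\big)^{-1/3}.\tag{3}$$

**Powers.** All powers are principal. For $z,z'$ in the closed right half-plane and $0<p\le\frac12$,
$$|\sqrt z-\sqrt{z'}|\le\frac{|z-z'|}{\sqrt{|z|+|z'|}}\le|z-z'|^{1/2},\qquad|z^p-z'^p|\le2|\sqrt z-\sqrt{z'}|^{2p},\tag{4}$$
$$|z^p-z'^p|\le2p\,|\sqrt z-\sqrt{z'}|\,\big(1+(\operatorname{Re}z\operatorname{Re}z')^{-1/4}\big).\tag{5}$$
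The first bound holds because the angle between $\sqrt z$ and $\sqrt{z'}$ is at most $\pi/2$. For the other two, integrate $2p|w|^{2p-1}$ along the segment from $\sqrt z$ to $\sqrt{z'}$. Among segments of a given length, this integral is largest for one centered at zero, which gives (4). For (5), use $|w|^{2p-1}\le1+1/\operatorname{Re}w$ and $\operatorname{Re}\sqrt z\ge\sqrt{\operatorname{Re}z}$, together with the fact that the logarithmic mean dominates the geometric mean.

**Resolvents.** For $u=\exp(\ell)>0$, put
$$Z=I-(I+\mathrm iuR)^{-1},\qquad x=x_R=\operatorname{tr}Z=a+\mathrm ib.$$
A dot denotes $d/d\ell$. If $\lambda_j$ are the eigenvalues of $R$, those of $Z$ are $z_j=\mathrm iu\lambda_j/(1+\mathrm iu\lambda_j)$. They satisfy
$$|z_j|^2=\operatorname{Re}z_j=1-|1-z_j|^2,\qquad\dot z_j=z_j(1-z_j),\qquad|\dot z_j|=|\operatorname{Im}z_j|,\qquad\int|\dot z_j|\,d\ell\le\tfrac\pi2.$$
Consequently $\|Z\|_F^2=a$, $\|I-Z\|_F^2=d-a$ and $2\|\dot Z\|_F^2=\dot a$. The point $x$ lies in the disc with diameter $[0,d]$. If $\|R\|_F=1$, then $u^2/(1+u^2)\le a\le u^2$. The resolvent identity gives
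$$|x_R-x_{R'}|\le\min\{d,\ u\|R-R'\|_*\}.\tag{6}$$

**Lemma 3.** *Let $D\ne0$, $\zeta=x_{R^+}-x_R$, and*
$$Q=\mathrm iuD+u^2\tilde y^T(I-Z)\tilde y=s^TZs-2\mathrm iu\,e^TZs+u^2e^T(I-Z)e.$$
*Then $\operatorname{Re}Q=u^2\|(I-Z)\tilde y\|^2$, and*
$$\frac{\det(I+\mathrm iuR^+)}{\det(I+\mathrm iuR)}=\frac Q{\mathrm iuD},\qquad\zeta=\frac{\dot Q}Q-1,\qquad|\zeta|\le\min\Big\{1,\frac{u\|\tilde y\|^2}{|D|}\Big\}.$$

*Proof.* The two expressions for $Q$ agree because $\mathrm iuR(I-Z)=Z$. The formula for $\operatorname{Re}Q$ follows from $\operatorname{Re}(1-z_j)=|1-z_j|^2$. The ratio of determinants is given by the matrix determinant lemma, and shows that $Q\ne0$. Its logarithmic derivative is $\zeta$. Finally, $\dot Q-Q=u^2\tilde y^T(I-Z)^2\tilde y$ has modulus at most $\operatorname{Re}Q$, so $|\zeta|\le1$. The other bound on $\zeta$ is (6). ∎

### A.2 Proof of Lemma 1

Let $p\le1/16$ and $d\gamma=pu^{-p-1}du$, so that $\gamma([U,\infty))=U^{-p}$. Define
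$$V_q=\frac1{1+q}\operatorname{Re}\int_0^\infty x^{1+q}d\gamma,\qquad G=d^{p-1/2}\int_0^\infty|x|^{1/2}d\gamma,\qquad\Psi=V_p+\theta_0d^{p-1/2}V_{1/2}.$$
Here $\theta_0\in(0,1)$ is an absolute constant chosen below. These functions of $R$ are positively homogeneous of degree $p$. Since $|x|\le d$, we have $|\Psi|\le2dG$.

The integrand of $\Psi$ is $2d^p$-Lipschitz in $x$ on the disc. By (6),
$$|\Psi(R)-\Psi(R')|\le2d^p\int\min\{d,u\|R-R'\|_*\}\,d\gamma=\frac{2d}{1-p}\|R-R'\|_*^p.$$
This proves the continuity estimate.

For the drift, normalize $\|R\|_F=1$, so that $\mathbb E\|e\|^2\le\omega$. Set
$$U=\sqrt{d/\omega}\ge1,\qquad\varepsilon=(d/U)^p=(\omega d)^{p/2}\le\sqrt{\varepsilon_0},\qquad Q_0=s^TZs.$$

**Step 1: the main terms.** For $q\in\{p,\frac12\}$, let $\bar x_q=\int_0^1(x+\theta\zeta)^qd\theta$. Then $V_q(R^+)-V_q(R)=\operatorname{Re}\int\bar x_q\zeta\,d\gamma$. Using $|\bar x_q\zeta|\le d^q$ for $u>U$, we get
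$$V_q(R^+)-V_q(R)\le\operatorname{Re}\int_0^UQ^q\zeta\,d\gamma+\int_0^U|\bar x_q-Q^q||\zeta|\,d\gamma+d^{q-p}\varepsilon.\tag{7}$$
We have $\zeta=\dot Q/Q-1$, and $Q/u\to\mathrm iD$ as $u\to0$. Therefore
$$\int_0^UQ^p\zeta\,d\gamma=\frac{Q(U)^p}{U^p}-(\mathrm iD)^p,\qquad\int_0^U\sqrt Q\,\zeta\,d\gamma=\frac{2p\sqrt{Q(U)}}{U^p}-(1-2p)\int_0^U\sqrt Q\,d\gamma.\tag{8}$$
Here $\mathbb E|Q(U)|\le\mathbb E(\|s\|+U\|e\|)^2\le4d$. By Jensen's inequality and (3),
$$\mathbb E\operatorname{Re}(\mathrm iD)^p=\cos(\pi p/2)\,\mathbb E|D|^p\ge\cos(\pi p/2)\big(\mathbb E|D|^{-1/3}\big)^{-3p}\ge1-Cp.$$

**Step 2: the compression error.** Since $\|Zs\|^2=\operatorname{Re}Q_0$,
$$|Q-Q_0|\le2u\|e\||Q_0|^{1/2}+u^2\|e\|^2.$$
Apply (4) separately in the cases $u\|e\|\le|Q_0|^{1/2}$ and $u\|e\|>|Q_0|^{1/2}$. In both, $|\sqrt Q-\sqrt{Q_0}|\le3u\|e\|$. Hence, for both values of $q$,
$$\mathbb E\int_0^U|Q^q-Q_0^q|\,d\gamma\le C\omega^q\int_0^Uu^{2q}d\gamma\le Cd^{q-p}\varepsilon.\tag{9}$$

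**Step 3: the sketching error.** Let $u\ge1$. Then $a\ge\frac12$ and $\operatorname{Re}(x+\theta\zeta)\ge(1-\theta)/2$. By (4) and (5), $|\bar x_p-x^p|\le Cp$, and
$$\mathbb E|Q_0^p-x^p|\le2p\,\mathbb E\Big[\frac{|Q_0-x|}{\sqrt a}\big(1+(a\operatorname{Re}Q_0)^{-1/4}\big)\Big]\le Cp.$$
The last inequality uses Hölder's inequality with exponents $4,\frac43$, followed by (2) and (3).

Let $u\le1$. Then $a\le1$, $|\bar x_p-Q_0^p|\le4+2|Q_0-x|$ and $|\zeta|\le(u\|\tilde y\|^2/|D|)^{1/8}$. Also $\mathbb E\|\tilde y\|^2\le4$. Hölder's inequality with exponents $2,8,\frac83$ gives
$$\mathbb E\big[(1+|\bar x_p-Q_0^p|)\,|\zeta|\big]\le Cu^{1/8}.$$
Since $\int_0^1u^{1/8}d\gamma\le16p$, the two ranges together yield
$$\mathbb E\int_0^\infty|\bar x_p-Q_0^p||\zeta|\,d\gamma\le Cp,\qquad\mathbb E\int_0^\infty|\zeta|\,d\gamma\le C.\tag{10}$$

For $q=\frac12$, inequalities (2) and (4) give
$$|\bar x_{1/2}-\sqrt x|\le1,\qquad\mathbb E\int_0^\infty|\sqrt{Q_0}-\sqrt x|\,d\gamma\le C\int_0^\infty\min\{1,\sqrt u\}\,d\gamma\le C.\tag{11}$$

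**Step 4: the drift.** Combine (7)–(11), and use $(1-2p)\operatorname{Re}\sqrt x\ge\frac12|x|^{1/2}$. We obtain
$$\mathbb EV_p(R^+)-V_p(R)\le-1+C(p+\varepsilon),$$
$$d^{p-1/2}\big(\mathbb EV_{1/2}(R^+)-V_{1/2}(R)\big)\le-\tfrac12G+C.$$
Choose $p_0,\varepsilon_0,\theta_0$ so that $C(p_0+\sqrt{\varepsilon_0}+\theta_0)\le\frac12$, and put $c_0=\theta_0/4$. By homogeneity and $|\Psi|\le2dG$, for every $R$,
$$\mathbb E\Psi(R^+)\le(1-c_0/d)\Psi(R)-\tfrac12\|R\|_F^p.\tag{12}$$

**Step 5: positivity.** The identity compressor satisfies Assumption 1 for every $\omega>0$, so (12) applies to it. For this compressor, $\ker R^+$ contains both $\ker R$ and $s$. Thus the rank of a nonzero residual drops almost surely.

Starting from $\Psi(0)=0$, induction on the rank in (12) gives $\Psi(R)\ge\frac12\|R\|_F^p$. Since $\Psi$ does not depend on the compressor, (12) now gives the claimed contraction in general. ∎

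### A.3 Proof of Theorem 1

By Lemma 1, $e^{c_0t/d}\Psi(R_t)$ is a nonnegative supermartingale with initial value at most $3d\|R_0\|_*^p$. This gives the moment bound. The supermartingale is also almost surely bounded, so
$$\limsup_{t\to\infty}\tfrac1t\log\|R_t\|_F\le-\frac{c_0}{pd}.$$
If $\omega d\le c_1$, take $p=\log(1/\varepsilon_0)/\log(1/(\omega d))$, which is at most $p_0$. ∎

### A.4 Proof of Lemma 2

We first prove some deterministic estimates. For invertible $R$, put
$$\chi=\min\{|x|,|d-x|\}\ge|b|,\qquad\nu=|b|+|\dot x|+|\ddot x|,\qquad\Lambda=\log\frac{|x|}{|d-x|}.$$

**Lemma 4.** *We have $\operatorname{Re}\big(x\,\overline{(d-x)}\big)\ge0$ and $|\dot x|\le2\chi$. Moreover, uniformly in $\ell_0\in\mathbb R$,*
$$\int\frac{\nu\,d\ell}{(1+\chi)^{5/4}}\le C,\qquad\int_{\chi\ge1}\exp\big(-|2\ell-\Lambda-\ell_0|/8\big)\,\chi^{-1/4}d\ell\le C.\tag{13}$$

*Proof.* Direct expansion gives
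$$d\cdot\dot x-x(d-x)=-d\sum_j(z_j-x/d)^2,\qquad\operatorname{Re}\big(x\,\overline{(d-x)}\big)=d\sum_j|z_j-x/d|^2.$$
Thus $d\cdot\dot x/(x(d-x))$ lies within distance $1$ of $1$. This proves the first two claims. Taking real parts also gives $0\le\dot\Lambda\le2$.

Let $g=\sum_j|z_j|^2|1-z_j|$, which is the derivative of $\sum_j(1-|1-z_j|)$. Then $\int_{-\infty}^\ell g\le a(\ell)$. We have
$$\dot b-b=-\operatorname{Im}\sum_jz_j^2,\qquad\ddot x-\dot x=-2\sum_jz_j^2(1-z_j).$$
So both $f=b$ and $f=\dot x$ satisfy $|\dot f-f|\le2g$. It follows that $|f|\le\frac{d}{d\ell}|f|+2g$ almost everywhere. Integrating, and using $|\ddot x|\le|\dot x|+2g$, we get $\int_{-\infty}^\ell\nu\le C|x(\ell)|$.

The substitution $(R,u)\mapsto(-R^{-1},1/u)$ replaces $z_j$ by $1-z_j$. Hence also $\int_\ell^\infty\nu\le C|d-x(\ell)|$. Therefore $\int_{\chi\le T}\nu\le CT$ for every $T>0$. A dyadic sum proves the first bound in (13).

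For the second bound, write $2\,d\ell=d(2\ell-\Lambda)+d\Lambda$, a sum of nonnegative measures. The first measure contributes at most $16$. Since $\dot\Lambda\le2\nu/\chi$, the second contributes at most $2\int_{\chi\ge1}\nu\chi^{-5/4}d\ell\le C$. ∎

Let $\eta$ be the even convex function with $\eta(0)=0$ and $\eta'(b)=\operatorname{sign}(b)\log^+(|b|/2)$. Define
$$A(R)=\int\eta(b)\,d\ell.$$
This function is invariant under scaling of $R$. Since $|b|\le d/2$ and $\int|b|\,d\ell\le\pi d/2$, it satisfies $0\le A\le\frac\pi2d\log d$.

Normalize $\|R\|_F=1$ and let $\Omega=\{\ell:|b|\ge1\}$. On this compact set, $\chi\ge1$ and $\nu\ge\max\{1,\dot a\}$. The function $\eta$ vanishes on $[-2,2]$, and $|\zeta|\le1$. Taylor's formula therefore gives
$$A(R^+)-A(R)\le\int_\Omega\Big(\eta'(b)\operatorname{Im}\zeta+\frac{(\operatorname{Im}\zeta)^2}{|b|}\Big)d\ell.\tag{14}$$

Put $\sigma=\sqrt{\omega/d}\,\|y\|$ and $v=u\sigma$. Then $Q=Q_0+v^2Q_1-2\mathrm ivQ_2$, where
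$$Q_0=s^TZs,\qquad Q_1=\xi^T(I-Z)\xi,\qquad Q_2=\xi^TZs.$$
We compare $Q$ and $\zeta$ with
$$\hat Q=x+v^2(d-x),\qquad\hat\zeta=\dot{\hat Q}/\hat Q-1.$$
By Lemma 4,
$$|\hat Q|\ge\max\{|x|,v^2|d-x|\}\ge\chi\max\{1,v^2\}.\tag{15}$$

Steps 1–3 show that the expectation of (14) is at most $\mathbb E\int\eta'(b)\operatorname{Im}\hat\zeta\,d\ell+C$. Step 4 estimates this main term.

**Step 1: linearization.** Let $\kappa=v^2|d-x|/|x|$ and $\tau=\min\{\kappa,1/\kappa\}^{1/2}$. Set
$$J=s^T\dot Zs-v^2\xi^T\dot Z\xi-2\mathrm iv\,\xi^T\dot Zs,\qquad\hat J=(1-v^2)\dot x,$$
$$(K,\hat K)=\begin{cases}\big(2v^2Q_1-2\mathrm ivQ_2,\ 2v^2(d-x)\big),&\kappa\le1,\\ \big(-2Q_0+2\mathrm ivQ_2,\ -2x\big),&\kappa>1.\end{cases}$$
Then $\psi:=(J+K)/Q$ equals $\zeta+1$ in the first case and $\zeta-1$ in the second. The same relations hold with hats. With $\delta=1-Q/\hat Q$, it follows that
$$\zeta=\hat\zeta+\frac{J-\hat J}{\hat Q}+\mathcal E,\qquad\mathcal E=\frac{K-\hat K}{\hat Q}+\psi\delta.\tag{16}$$

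Consider the six forms $Q_0,Q_1,Q_2,s^T\dot Zs,\xi^T\dot Z\xi,\xi^T\dot Zs$. Center each one and divide it by the Frobenius norm of its matrix. Let $\Xi=\Xi(\ell)$ be one plus the sum of the resulting moduli. By (2), $\mathbb E\Xi^6\le C$.

By (15), $v\sqrt a/|\hat Q|\le\tau\chi^{-1/2}$. Together with (15) itself, this gives on $\Omega$
$$|\delta|\le\frac{C\Xi}{\sqrt\chi},\qquad\frac{|K-\hat K|}{|\hat Q|}\le\frac{C\Xi\tau}{\sqrt\chi},\qquad\frac{|J-\hat J|}{|\hat Q|}\le\frac{C\Xi\sqrt{\dot a}}\chi,\qquad\frac{|J+K|}{|\hat Q|}\le C\Xi\Big(\frac\nu\chi+\tau\Big).$$
If $|\delta|\le\frac12$, then $|\psi|\le2|J+K|/|\hat Q|$. Otherwise $|\psi|\le2\le8|\delta|^2$. In both cases
$$|\mathcal E|\le C\Xi^3\big(\nu\chi^{-3/2}+\tau\chi^{-1/2}\big).$$

Let $\tau_0$ be the value of $\tau$ at $\|y\|=1$, that is, $\tau_0=\exp(-|2\ell-\Lambda-\log(d/\omega)|/2)$. Then
$$\tau\le\tau^{1/4}\le\tau_0^{1/4}\max\{\|y\|,1/\|y\|\}^{1/4}.$$
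The Cauchy–Schwarz inequality and (3) with $X=R^2$ give $\mathbb E[\Xi^3\tau]\le C\tau_0^{1/4}$. On $\Omega$ we also have $1+|\eta'(b)|\le C\chi^{1/4}$. Thus (13) yields
$$\mathbb E\int_\Omega(1+|\eta'(b)|)\,|\mathcal E|\,d\ell\le C.\tag{17}$$

**Step 2: the linear term.** In an eigenbasis of $R$,
$$\mathbb E[J-\hat J\mid s]=\sum_j(s_j^2-1)\dot z_j.$$
The denominator $\hat Q$ depends on $s$ only through $v^2=u^2(\omega/d)\sum_j\lambda_j^2s_j^2$. Gaussian integration by parts gives
$$\mathbb E\frac{s_j^2-1}{\hat Q}=-\mathbb E\Big[\frac{2v^2(d-x)}{\hat Q^2}\cdot\frac{\lambda_j^2s_j^2}{\|y\|^2}\Big].$$
By (15) and $|\eta'(b)|\le\chi$,
$$\Big|\mathbb E\int_\Omega\eta'(b)\frac{J-\hat J}{\hat Q}d\ell\Big|\le2\sum_j\mathbb E\Big[\frac{\lambda_j^2s_j^2}{\|y\|^2}\Big]\int|\dot z_j|\,d\ell\le\pi.$$

**Step 3: the quadratic term.** We have $\operatorname{Im}\hat Q=(1-v^2)b$ and $|\dot{\hat Q}|\le4|\hat Q|$. Hence
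$$|\operatorname{Im}\hat\zeta|\le\frac{|\operatorname{Im}\dot{\hat Q}|+4|\operatorname{Im}\hat Q|}{|\hat Q|}\le\frac{|\dot b|+6|b|}\chi.$$
Using (16) and $|\zeta|\le1$, we get on $\Omega$
$$\frac{(\operatorname{Im}\zeta)^2}{|b|}\le C\Big(\frac{\dot b^2}{\sqrt{1+b^2}\,(1+\chi)^2}+\frac{\Xi^2\nu}{\chi^2}+|\mathcal E|\Big).$$
The expected integrals of the last two terms are bounded by (13) and (17). For the first term, integration by parts over $\mathbb R$ gives
$$\int\frac{\dot b^2\,d\ell}{\sqrt{1+b^2}\,(1+\chi)^2}=-\int\operatorname{arsinh}(b)\Big(\frac{\ddot b}{(1+\chi)^2}-\frac{2\dot b\dot\chi}{(1+\chi)^3}\Big)d\ell\le C.$$
Here we used $|\dot\chi|\le|\dot x|\le2\chi$ almost everywhere, $|\operatorname{arsinh}b|\le C(1+\chi)^{3/4}$, and (13).

**Step 4: the main term.** Fix $s$. Then $\operatorname{Im}\hat\zeta$ is the derivative of $\arg\hat Q=\arctan(b\varphi)$, where
$$\varphi=\frac{1-v^2}{a+v^2(d-a)},\qquad\dot\varphi=-\frac{(1-v^2)^2\dot a+2v^2d}{(a+v^2(d-a))^2}\le0.$$
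For $\beta>0$, the set $\{|b|>\beta\}$ is a finite union of bounded intervals $(\ell_-,\ell_+)$. On each of them $b$ has constant sign, and $|b|=\beta$ at both ends. Since $|\eta'(b)|=\int_2^\infty\mathbf 1\{|b|>\beta\}\,d\beta/\beta$,
$$\int\eta'(b)\operatorname{Im}\hat\zeta\,d\ell=-\int_2^\infty\sum_{(\ell_-,\ell_+)}\big[\arctan(\beta\varphi(\ell_-))-\arctan(\beta\varphi(\ell_+))\big]\frac{d\beta}\beta.\tag{18}$$
Every bracket is nonnegative, because $\varphi$ is nonincreasing. This proves the lemma when $\rho<20$.

Now let $\rho\ge20$, and write $T=|\operatorname{tr}R|\le\sqrt d$. Put $u_1=(1+\omega)^{-1/2}$ and define $u_2$ by $a(u_2)=T^2/4$. Then $u_2\ge T/2>u_1$. Since $b=u\sum_j\lambda_j(1-|z_j|^2)$, the Cauchy–Schwarz inequality gives
$$|b|\ge u(T-\sqrt a)\ge\rho/2\qquad\text{for }u_1\le u\le u_2.$$

The event $\|y\|^2\le2$ has probability at least $\frac12$. On this event, at $u=u_1$, we have $a\le1$ and $v^2\le2/d$, so $\varphi\ge\frac16$. At $u=u_2$ we always have $\varphi\le1/a\le4/\rho^2$.

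For $2<\beta<\rho/2$, the interval containing $[\log u_1,\log u_2]$ therefore contributes a bracket of at least $\arctan\frac13-\frac1{10}>\frac15$. Hence the expectation of (18) is at most $-\frac1{10}\log(\rho/4)$, which completes the proof. ∎

### A.5 Proof of Theorem 2

Given $s$ with $y\ne0$, the vector $\tilde y$ has a density. Thus, almost surely, a step increases the rank of a nonzero singular residual and keeps an invertible residual invertible. After discarding $d$ steps, we may assume that all $R_t$ are invertible.

The function $A$ is bounded. Summing the inequality of Lemma 2 and applying the strong law for martingale differences gives
$$\limsup_{t\to\infty}\frac1t\sum_{l<t}\log^+\rho(R_l)\le C\qquad\text{almost surely}.\tag{19}$$

Define
$$\Phi(R)=\min_{u>0}\big(\log|\det(I+\mathrm iuR)|-h\log u\big).$$
The minimum is attained where $a(u)=h$. Taking $u=1/\|R\|_F$ shows that
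$$\Phi(R)\le\tfrac12+h\log\|R\|_F.\tag{20}$$

The increment $\Phi(R^+)-\Phi(R)$ is invariant under scaling, so normalize $\|R\|_F=1$. Let $u_*$ be the minimizer for $R^+$. Define $u_\pm$ by $a(u_\pm)=h\pm1$, where $a$ refers to $R$. Since $|\zeta|\le1$, we have $u_-\le u_*\le u_+$.

In an eigenbasis of $R$, put
$$P(u)=\operatorname{Re}Q=\sum_j\frac{u^2\tilde y_j^2}{1+u^2\lambda_j^2}.$$
The function $P$ increases, and $P/u^2$ decreases. By Lemma 3,
$$\Phi(R^+)-\Phi(R)\ge\log\frac{P(u_*)}{u_*|D|}\ge\frac12\log\frac{P(u_-)P(u_+)}{u_+^2}-\log|D|.\tag{21}$$

With $\sigma=\sqrt{\omega/d}\,\|y\|$, write
$$P(u_-)=(h-1)X_1,\qquad P(u_+)/u_+^2=(d-h-1)\sigma^2X_2.$$
Then $X_1$ is a convex combination of the $(\tilde y_j/\lambda_j)^2$, with weights proportional to $|z_j(u_-)|^2$. Likewise, $X_2$ is a convex combination of the $(\tilde y_j/\sigma)^2$, with weights proportional to $|1-z_j(u_+)|^2$. Both sets of weights depend only on $R$.

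In this basis, $\tilde y_j=\lambda_js_j+\sigma\xi_j$. Each $\xi_j$ is centered and log-concave with variance one, so its density is at most $1$ [18, Lemma 5.5]. It follows that
$$\mathbb E|\beta+\xi_j|^{-1/2}\le C(1+|\beta|)^{-1/2}\qquad(\beta\in\mathbb R).$$
Indeed, by the density bound, an event of probability $\epsilon$ contributes at most $C\sqrt\epsilon$ to this expectation. This settles $|\beta|\le2$. For $|\beta|>2$, apply it to the event $|\xi_j|>|\beta|/2$, which has probability at most $4/\beta^2$.

Consequently $\mathbb E[|\tilde y_j|^{-1/2}\mid s]\le C(\sigma+|\lambda_js_j|)^{-1/2}$. Jensen's inequality then gives $\mathbb EX_1^{-1/4}+\mathbb EX_2^{-1/4}\le C$.

We also have $h-1\ge h/2$, $d-h-1\ge d/4$, and
$$|D|\le\sqrt{1+\omega}\,\max\{1,\rho(R)\}\,\big(1+|D-\operatorname{tr}R|\big).$$
Substituting in (21) yields
$$\Phi(R^+)-\Phi(R)\ge\tfrac12\log(\bar\omega h/8)-\log^+\rho(R)-Y,$$
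where
$$Y=\tfrac12\log^+\tfrac1{X_1}+\tfrac12\log^+\tfrac1{X_2}+\log^+\tfrac1{\|y\|}+\log\big(1+|D-\operatorname{tr}R|\big).$$

By the bounds on $X_1,X_2$, together with (2) and (3), $\mathbb EY^2\le C$ uniformly in $R$. The martingale strong law shows that the time averages of $Y$ have upper limit at most $C$, almost surely. With (19), this gives
$$\liminf_{t\to\infty}\Phi(R_t)/t\ge\tfrac12\log(c_2\bar\omega h).$$
The main claim follows from (20). The two special cases are $h=\exp(1)/(c_2\bar\omega)$ and $h=d/2$. ∎

### A.6 Proof of Theorem 3

Let $X_k=\sum_i\Psi(\nabla^2f_i(w_k)-B_{k+1}^i)$. Let $\mathcal F_k$ be the history through round $k$, which determines $w_{k+1}$. Apply the continuity estimate of Lemma 1 to the change of Hessian, and then apply its contraction $m$ times. Since $r^p=e^{-c_0m/d}$, this gives
$$\mathbb E[X_{k+1}\mid\mathcal F_k]\le r^p\big(X_k+3nd\,(dM\|w_{k+1}-w_k\|)^p\big),\qquad\mathbb EX_0\le3r^pnd\,(d\Delta)^p.\tag{22}$$

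**(a)** The spectrum of $[B_{k+1}]$ lies in $[\underline\lambda,\overline\lambda]$. As in [1, Theorem 1], smoothness gives
$$F(w_{k+1})\le F(w_k)-\frac{\alpha}{2\overline\lambda}\|\nabla F(w_k)\|^2.$$
By strong convexity, $\|w_k-w^*\|$ is bounded by a deterministic, geometrically decreasing sequence. By (22), $\mathbb EX_k$ also decays geometrically. Markov's inequality and the Borel–Cantelli lemma prove the claim.

**(b)** Put $\epsilon_k=\|w_k-w^*\|$ and $W_k=r^{-p(k+1)}X_k$. Let $k_*$ be the first index with $W_k>\frac12(\mu/8)^p$. For $k<k_*$, Lemma 1 gives the asserted bound on the Hessian errors.

Truncation does not increase the Frobenius distance to $\nabla^2F(w_k)$, as observed in [1, Lemma 2]. Indeed, in an eigenbasis of $B_{k+1}$ it changes only the diagonal, by a $1$-Lipschitz map that fixes $[\mu,L]$. For $k<k_*$, we therefore have $\|[B_{k+1}]^{-1}\|\le2/\mu$, and Taylor's formula gives
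$$\epsilon_{k+1}\le\frac2\mu\Big(\frac\mu8r^{k+1}+\frac M2\epsilon_k\Big)\epsilon_k.$$

Note that $r^p\ge1/3$. If $c_3\le1/12$, then $M\epsilon_0\le\mu r/4$. Induction shows that, for $k<k_*$,
$$\epsilon_k\le(r/2)^k\epsilon_0,\qquad\epsilon_{k+1}\le\tfrac12r^{k+1}\epsilon_k.$$
On the event $\{k<k_*\}$, inequality (22) thus implies
$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le W_k+Cnd\,(d\Delta)^p2^{-kp}.$$
Summing, we obtain for every $k$
$$\mathbb EW_{\min\{k,k_*\}}\le Cnd\,(d\Delta)^p/p\le Cc_3\delta\mu^p.$$
For small $c_3$, Markov's inequality gives $\mathbb P(k_*<\infty)\le\delta$. ∎

### A.7 Proof of Proposition 1

Since $m\ge2$, there is a unit vector $g\in\mathbb R^m$, depending only on $S$, with $v^TSg=0$. The matrix $S^TRS$ is positive definite, and $g^TS^TRSg=\epsilon\|Sg\|^2$. By the Cauchy–Schwarz inequality,
$$\widetilde Y(S^TRS)^{-1}\widetilde Y^T\succeq\frac{(\widetilde Yg)(\widetilde Yg)^T}{\epsilon\|Sg\|^2}.$$
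Let $\xi^{(j)}$ be the noise vector of column $j$. As $\epsilon\downarrow0$,
$$\widetilde Yg\to\sqrt{\omega/d}\,\sum_jg_j|v^Ts_j|\,\xi^{(j)},$$
and this limit is almost surely nonzero. Since $R$ stays bounded, the claim follows. ∎

## B Compressors

**Subtractive dithering.** Fix a number of levels $N$. For $y\ne0$, the worker and the server share independent variables $U_j$, uniform on $[-\frac12,\frac12]$. The worker sends $\|y\|$ and the integers
$$q_j=\operatorname{round}\big(Ny_j/\|y\|+U_j\big).$$
The decoded vector is $\mathcal C(y)=\|y\|(q-U)/N$, and $\mathcal C(0)=0$.

The rounding errors are independent and uniform on $[-\frac12,\frac12]$, whatever $y$ is [19]. Hence Assumption 2 holds with $\omega=d/(12N^2)$, and Theorems 1 and 2 place the transition at $N\asymp d$.

The integer vector $q$ has norm at most $N+\sqrt d$. By a volume comparison, it takes at most $(C(1+N/\sqrt d))^d$ values. It can therefore be encoded with $\log_2(1+N/\sqrt d)+O(1)$ bits per coordinate, which is $\frac12\log_2d+O(1)$ at the transition.
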